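\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\BK}{\mathcal B_K}
\newcommand{\ii}{\mathrm i}

\title{Null Limits of Kernel Tests for Censored and Truncated Data:\\ A Short Proof by Gaussian Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Escanciano and de U\~na-\'Alvarez (2026) test a parametric model under censoring or truncation by maximizing an orthogonal score over the unit ball of a reproducing kernel Hilbert space. Their main theorem gives the null limit of the statistic. It assumes weak convergence of the score process, which they obtain from an infinite-dimensional limit theorem. We prove their theorem together with the limit theorem behind it. The proof rests on one identity: the Laplace transform of the squared norm of the score process is a Gaussian average of the $n$th power of a scalar characteristic function. A second-order Taylor expansion and dominated convergence then give the null limit. No multivariate central limit theorem, spectral decomposition or tightness estimate is needed. The same identity shows that the weak convergence assumption is equivalent to a single moment condition, so no generality is lost.

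\medskip
\noindent\textbf{Keywords:} censoring; truncation; goodness-of-fit; Gaussian process; Laplace transform; maximum mean discrepancy.
\end{abstract}

\section{Introduction}

Lifetimes are often recorded only in part, or only when they fall inside a sampling window. Checking a parametric model is then delicate, because the nonparametric estimator with which one would compare the model may behave badly. \citet{EU}, henceforth EU, avoid that estimator. For the hypothesis $\mathcal H_0:F\in\{F_\theta:\theta\in\Theta\}$ they use the largest squared value $\hat Q_K$ of an estimated orthogonal score over the unit ball of a reproducing kernel Hilbert space (RKHS). Their main result, Theorem~3.1, states that
\[
n\hat Q_K\to_d\|S_\infty\|^2\qquad\text{under }\mathcal H_0,
\]
where $S_\infty$ is the weak limit of the score process $S_n$ at the true parameter. This paper gives a short, self-contained derivation of that null limit.

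\subsection{Motivation: where the difficulty lies}

The result has two layers. The outer layer replaces the estimated score by the true one and takes norms. It occupies two lines in EU, and little in it can be shortened. We use a triangle inequality and Slutsky's lemma on the real line in place of their functional Slutsky argument, which is a minor change.

The outer layer is short because the convergence of $S_n$ is assumed (Assumption~A3). To apply the theorem one needs the inner layer, Lemma~3.4 of EU, which derives this convergence from a moment condition by quoting \citet[Theorem~1]{FR}. The substantive simplification offered here concerns that layer.

\subsection{Methodological overview}

\paragraph{A Gaussian test function.}
EU define their induced kernel by applying the influence map $\Pi^\perp$ to a Gaussian process $A$ with covariance $K$. We use the same process to obtain the limit. Given the data, $S_n(A)$ is normal with variance $\|S_n\|^2$. Given $A$, it is a normalized sum of iid real variables $A^\perp(Z_i)$, where $A^\perp=\Pi^\perp A$.

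\paragraph{One characteristic function, computed twice.}
The two orders of integration give
\[
E\big[e^{-t^2\|S_n\|^2/2}\big]
=E_A\Big[\big(E\,e^{\ii tA^\perp(Z_1)/\sqrt n}\big)^n\Big]
\longrightarrow E_A\big[e^{-t^2\|A^\perp\|_2^2/2}\big].
\]
The limit passes under $E_A$ because the integrand has modulus at most one. Both ends of the display are Laplace transforms, so $\|S_n\|^2\to_d\|A^\perp\|_2^2$. This is the whole argument, apart from the definition of $A^\perp$ as a series.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A scalar proof of the null limit.} Theorem~\ref{thm:main} contains the theorem of EU as stated, and also derives the limit directly from their moment condition.
\item \textbf{No loss of generality.} Proposition~\ref{prop:A3} shows, by the same computation, that the moment condition is necessary and sufficient for Assumption~A3.
\item \textbf{Elementary checks of the assumptions.} We include short proofs of sufficient conditions, which use no $U$-process theory. These arguments are mostly standard, and the main proof does not depend on them.
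\end{enumerate}

\subsection{Relation to existing work}

Two lines of work are relevant. The first derives null limits of kernel statistics. The classical route expands a degenerate $U$- or $V$-statistic in eigenfunctions \citep[Chapters~5 and~6]{Serfling}. Recent papers, such as \citet{HN}, quote the central limit theorem in Hilbert space \citep[Theorem~2.7]{Bosq}, which contains the difficulty. The simplest complete proof known to us is the projection argument, as in \citet{FR}. It diagonalizes the covariance operator, constructs the Gaussian limit, and applies a multivariate central limit theorem to $m$ coordinates. It then bounds the other coordinates uniformly in $n$ and exchanges the limits in $m$ and $n$ by \citet[Theorem~3.2]{Billingsley}. The diagonalization can be avoided, but the other four steps remain. The proof of Theorem~\ref{thm:main} uses none of the five. On the other hand, the theorem of Fern\'andez and Rivera also covers statistics that are not iid sums, a generality that is not needed here.

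The second line supplies our tools, none of which is new. Writing $e^{-\|x\|^2/2}$ as a Gaussian average is the Hubbard--Stratonovich transformation \citep{Hubbard}. It is the usual device for obtaining tightness in the theorem of \citet{Sazonov}, and it is familiar from work on normal approximation in Hilbert space. \citet[Proposition~5.4]{DGR} use it in a feature space for Laplace estimates under exponential moments. In testing, \citet{Escanciano} defines statistics as second moments of a score process at a Gaussian test function; we take the characteristic function instead. The equality in law of $\|S_\infty\|^2$ and $\|A^\perp\|_2^2$ is an instance of the Fubini identity of \citet{DMY}, and our computation can be read as a finite-sample version of theirs. The last step in the sufficiency part of Proposition~\ref{prop:A3} is a special case, proved directly, of \citet[Theorem~3.4.5]{EK}. See also \citet{Dobler}, who avoids tightness in finite dimensions by Gaussian smoothing. Our contribution is to assemble these tools into a shorter proof of the result of EU.

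\subsection{Organization}

Section~\ref{sec:setup} fixes the notation and assumptions. Section~\ref{sec:results} states the results, Section~\ref{sec:examples} checks the moment condition in two sampling designs, and Section~\ref{sec:disc} comments on scope. Complete proofs follow the references, in the Supplementary Material.

\section{Setup and the Gaussian score}\label{sec:setup}

\subsection{The statistic and the assumptions}

The observations $Z_1,\dots,Z_n$ are iid with law $P$, the law of the recorded data after censoring and truncation. We work under $\mathcal H_0$ throughout, with true parameter $\theta_0$. Write $E_n$ for the sample mean and $\|\cdot\|_2$ for the norm of $L_2(P)$. Let $\HK$ be a separable RKHS with kernel $K$, unit ball $\BK$ and orthonormal basis $(e_k)$; sums over $k$ are finite if the dimension is finite. By Parseval's identity, every $T$ in the dual space $\HK^*$ satisfies
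\begin{equation}\label{eq:parseval}
\|T\|^2:=\sup_{\varphi\in\BK}T(\varphi)^2=\sum_kT(e_k)^2 .
\end{equation}

Each $\varphi\in\HK$ indexes an estimated score $\hat g_\varphi$, its influence function $\Pi^\perp\varphi$, and an estimator $\hat\Pi^\perp\varphi$ of the latter. Put
\[
\hat Q_K=\sup_{\varphi\in\BK}\big(E_n[\hat\Pi^\perp\varphi]\big)^2,
\qquad
S_n(\varphi)=\frac1{\sqrt n}\sum_{i=1}^n\Pi^\perp\varphi(Z_i).
\]
As the statement of EU presupposes, $\hat Q_K$ is a random variable and $S_n$ is a random element of $\HK^*$. Their assumptions are the following.

\medskip
\noindent\textbf{Assumption A1.} The map $\Pi^\perp:\HK\to L_2(P)$ is linear and continuous. For every $\varphi$, $E[\Pi^\perp\varphi(Z_1)]=0$ and $E_n[\hat g_\varphi-\Pi^\perp\varphi]=o_P(n^{-1/2})$.

\medskip
\noindent\textbf{Assumption A2.} $\varepsilon_n:=\sqrt n\,\sup_{\varphi\in\BK}\big|E_n[\hat\Pi^\perp\varphi-\Pi^\perp\varphi]\big|=o_P(1)$.

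\medskip
\noindent\textbf{Assumption A3.} $S_n$ converges weakly in $\HK^*$ to a random element $S_\infty$.

\subsection{The Gaussian score and the induced kernel}

Let $\xi=(\xi_k)$ be iid standard normal variables, independent of the data. We write $E_A$ for integration over $\xi$, and $E$ for integration over everything else with $\xi$ fixed. Since $\sum_ke_k(x)e_k(y)=K(x,y)$, the process $A=\sum_k\xi_ke_k$ is centered Gaussian with covariance $K$. Its paths need not lie in $\HK$, so $\Pi^\perp$ acts on it term by term. Set
\[
f_k=\Pi^\perp e_k,\qquad A_m^\perp=\sum_{k\le m}\xi_kf_k .
\]
The induced kernel of EU, the covariance of $\Pi^\perp A$, is then $K_g^\perp(z,z')=\sum_kf_k(z)f_k(z')$, and their moment condition reads
\begin{equation}\label{eq:M}
\tau:=E[K_g^\perp(Z_1,Z_1)]=\sum_k\|f_k\|_2^2<\infty .
\end{equation}
We have $E_A\|A_m^\perp-A_l^\perp\|_2^2=\sum_{l<k\le m}\|f_k\|_2^2$. Under \eqref{eq:M}, therefore, $A_m^\perp$ has a limit $A^\perp$ in $L_2$ of the joint law of $(\xi,Z_1)$:
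\begin{equation}\label{eq:Aperp}
E_A\|A_m^\perp-A^\perp\|_2^2\to0 .
\end{equation}
For almost every $\xi$, the function $A^\perp$ belongs to $L_2(P)$. It has mean zero, because $|E[A^\perp(Z_1)]|\le\|A^\perp-A_m^\perp\|_2$ for every $m$ by A1.

\begin{example}[Complete data]\label{ex:complete}
Take the simple hypothesis that $Z_1$ is uniform on $[0,1]$, with $K(x,y)=\min(x,y)$ and $\hat\Pi^\perp\varphi=\Pi^\perp\varphi=\varphi-\int_0^1\varphi$. Then $n\hat Q_K$ is the Cram\'er--von Mises statistic, $A$ is Brownian motion, $A^\perp=A-\int_0^1A$, and $\tau=1/6$. $\square$
\end{example}

\section{Asymptotic results}\label{sec:results}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Suppose that $\mathcal H_0$ and Assumptions A1 and A2 hold.
\begin{enumerate}
\item[(i)] Under Assumption A3, $n\hat Q_K\to_d\|S_\infty\|^2$.
\item[(ii)] Under \eqref{eq:M}, with no weak convergence assumed, $n\hat Q_K\to_d\|A^\perp\|_2^2$.
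\end{enumerate}
\end{theorem}

Part (i) is Theorem~3.1 of EU. Part (ii) is the form needed in applications, which they reach through their Lemma~3.4(i). The next result shows that the two parts cover exactly the same situations. It is not used in proving either of them.

\begin{proposition}\label{prop:A3}
Under $\mathcal H_0$ and Assumption A1, Assumption A3 holds if and only if \eqref{eq:M} holds. In that case $S_\infty$ is centered Gaussian, and $\|S_\infty\|^2$ has the law of $\|A^\perp\|_2^2$.
\end{proposition}

The expansion of $E_n[\hat g_\varphi]$ in A1 plays no role in the proofs, so the proposition recovers Lemma~3.4(i) of EU in full.

\paragraph{Continuation of Example~\ref{ex:complete}: the limit law.}
Part (ii) gives the limit $\int_0^1(A-\int_0^1A)^2$, the variance of a Brownian path. This has the same law as the more familiar integral of a squared Brownian bridge \citep{DMY}. $\square$

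\subsection{Sufficient conditions for the assumptions}

The first lemma contains the norm-reducing criterion in Lemma~3.4(ii) of EU.

\begin{lemma}\label{lem:trace}
If $\|\Pi^\perp\varphi\|_2^2\le\int\varphi^2d\mu$ for some measure $\mu$ and all $\varphi\in\HK$, then both $\tau$ and $\sup_{\varphi\in\BK}\|\Pi^\perp\varphi\|_2^2$ are at most $\int K(x,x)\,d\mu(x)$.
\end{lemma}

For Assumption A2, EU consider influence functions and estimators of the form
\[
\Pi^\perp\varphi=g_\varphi(\cdot,\theta_0)+B(\varphi)I^{-1}l,
\qquad
\hat\Pi^\perp\varphi=g_\varphi(\cdot,\hat\theta)+\hat B(\varphi)\hat I^{-1}\hat l .
\]
Here $l$ is the likelihood score at $\theta_0$, $I=E[ll']$ is nonsingular, and $B(\varphi)=E[\partial g_\varphi(Z_1,\theta_0)/\partial\theta']$. As in their Assumption~C1, we take $g_\varphi(z,\theta)$, $B(\varphi)$ and $\hat B(\varphi)$ to be linear and continuous in $\varphi$. Put $D_n(\varphi,\theta)=E_n[\partial g_\varphi(\cdot,\theta)/\partial\theta']$ and
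\[
d=\hat\theta-\theta_0,\qquad w=I^{-1}E_n[l],\qquad\hat w=\hat I^{-1}E_n[\hat l].
\]

\noindent\textbf{Assumption B2.} (i) All the maps $\theta\mapsto g_\varphi(z,\theta)$ are differentiable on a fixed ball around $\theta_0$. Moreover, $\|\hat B-B\|=o_P(1)$, and $\|D_n(\cdot,\theta_n)-B\|=o_P(1)$ whenever $\theta_n\to_p\theta_0$. (ii) Both $d$ and $w$ are $O_P(n^{-1/2})$, and $\hat w-w+d=o_P(n^{-1/2})$.

\begin{lemma}\label{lem:A2}
Assumption B2 implies Assumption A2.
\end{lemma}

This is Lemma~3.3 of EU, and our proof follows their decomposition. Lemma~\ref{lem:lln} in the Supplementary Material gives an elementary way to check B2(i).

\section{Examples: the moment condition in two designs}\label{sec:examples}

Write $g_\varphi=g_\varphi(\cdot,\theta_0)$. We assume that $F_\theta$ has a density and that differentiation in $\theta$ under the integral sign is allowed. In both designs the lifetime $X$ is independent of the censoring and truncation variables before selection.

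\subsection{Left truncation with right censoring}

One records $Y=\min(X,C)$, $U$ and $\delta=1\{X\le C\}$ when $U\le X$, where $U\le C$ almost surely. Let $\Lambda$ be the null cumulative hazard and $h$ the gradient of the log hazard rate at $\theta_0$, with $E[|h(Y_1)|^2\delta_1]<\infty$. EU use
\[
g_\varphi(Z_1)=\varphi(Y_1)\delta_1-\int_{U_1}^{Y_1}\varphi\,d\Lambda,
\qquad
\Pi^\perp\varphi=g_\varphi-E[\varphi(Y_1)h(Y_1)'\delta_1]\,I^{-1}l .
\]

\begin{lemma}\label{lem:ltrc}
In this design, $\tau\le E[K(Y_1,Y_1)\delta_1]$.
\end{lemma}

\subsection{Random double truncation}

One records $(X,U,V)$ when $U\le X\le V$. With $l$ the score of the conditional likelihood of $X_1$ given $(U_1,V_1)$, EU use
\[
g_\varphi(Z_1)=\varphi(X_1)-E[\varphi(X_1)\mid U_1,V_1],
\qquad
\Pi^\perp\varphi=g_\varphi-E[\varphi(X_1)l(Z_1)']\,I^{-1}l .
\]

\begin{lemma}\label{lem:dt}
In this design, $\tau\le E[K(X_1,X_1)]$.
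\end{lemma}

These bounds recover the sufficient conditions of EU for Assumption~A3. In particular, \eqref{eq:M} holds in both designs for every bounded kernel.

\section{Discussion}\label{sec:disc}

The statistic depends on the score process only through a Hilbert norm, and a Gaussian test function turns that norm into the variance of a real variable. This is why a scalar expansion suffices. The moment condition enters only to ensure that $A^\perp$ is square integrable.

We have treated the null distribution only. The multiplier bootstrap and the power results of EU are outside the scope of this paper. Assumption~A2 remains a hypothesis, as it is in their theorem, and must be checked for the estimator at hand.

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Proofs of the main results}

Besides the basic rules for integration and weak convergence, we use two textbook facts.

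\begin{itemize}
\item[(T)] If a real variable $\zeta$ has mean zero and variance $\sigma^2<\infty$, then
\[
\big(Ee^{\ii t\zeta/\sqrt n}\big)^n=\Big(1-\frac{t^2\sigma^2}{2n}+o(n^{-1})\Big)^n\to e^{-t^2\sigma^2/2};
\]
see \citet[Sections~3.3 and~3.4]{Durrett}.
\item[(L)] If $W_n,W$ are random vectors in $[0,\infty)^q$ and $Ee^{-s'W_n}\to Ee^{-s'W}$ for all $s\in[0,\infty)^q$, then $W_n\to_dW$. Indeed, all mixed moments of $(e^{-W_{nj}})_{j\le q}\in[0,1]^q$ converge, so these vectors converge in law by Weierstrass approximation, and one takes logarithms.
\end{itemize}
The theorem needs (L) only for $q=1$.

\bigskip
\noindent\textsc{Proof of Theorem~\ref{thm:main}:}
By the triangle inequality for the supremum over $\BK$,
\[
\Big|(n\hat Q_K)^{1/2}-\|S_n\|\Big|\le\varepsilon_n=o_P(1).
\]
Hence any limit in law of $\|S_n\|^2$ is also the limit of $n\hat Q_K$. Since the norm is continuous, (i) follows.

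For (ii), fix $t\in\mathbb R$ and observe that
\[
\sum_{k\le m}\xi_kS_n(e_k)=\frac1{\sqrt n}\sum_{i=1}^nA_m^\perp(Z_i).
\]
Given the data, the left side is centered normal with variance $\sum_{k\le m}S_n(e_k)^2$. Given $\xi$, the summands on the right are iid. Taking characteristic functions and using Fubini's theorem,
\begin{equation}\label{eq:finite}
E\Big[\exp\Big(-\frac{t^2}2\sum_{k\le m}S_n(e_k)^2\Big)\Big]
=E_A\Big[\big(Ee^{\ii tA_m^\perp(Z_1)/\sqrt n}\big)^n\Big].
\end{equation}
Let $m\to\infty$ with $n$ fixed. Both integrands have modulus at most one, and they converge in probability, by \eqref{eq:parseval} on the left and by \eqref{eq:Aperp} on the right. This gives the exact identity
\begin{equation}\label{eq:key}
E\big[e^{-t^2\|S_n\|^2/2}\big]
=E_A\Big[\big(Ee^{\ii tA^\perp(Z_1)/\sqrt n}\big)^n\Big].
\end{equation}
For almost every $\xi$, the variable $A^\perp(Z_1)$ has mean zero and finite variance $\|A^\perp\|_2^2$. By (T) and dominated convergence, the right side of \eqref{eq:key} tends to $E_A[e^{-t^2\|A^\perp\|_2^2/2}]$. By (L), $\|S_n\|^2\to_d\|A^\perp\|_2^2$. $\square$

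\bigskip
\noindent\textsc{Proof of Proposition~\ref{prop:A3}:}
\emph{Necessity of \eqref{eq:M}.} Let $\Sigma_m=(E[f_jf_k])_{j,k\le m}$, so that $\|A_m^\perp\|_2^2$ is the quadratic form of $\Sigma_m$ at $(\xi_1,\dots,\xi_m)$. Identity \eqref{eq:finite} does not require \eqref{eq:M}. Together with A3, \eqref{eq:parseval} and (T), it gives
\begin{align*}
0<E\big[e^{-\|S_\infty\|^2/2}\big]
&=\lim_nE\big[e^{-\|S_n\|^2/2}\big]
\le E_A\big[e^{-\|A_m^\perp\|_2^2/2}\big]\\
&=\det(\mathrm{Id}+\Sigma_m)^{-1/2}\le(1+\operatorname{tr}\Sigma_m)^{-1/2}.
\end{align*}
Since $\operatorname{tr}\Sigma_m\uparrow\tau$, we get $\tau<\infty$.

\emph{Sufficiency.} Let $(\gamma_k)$ be a centered Gaussian sequence with covariances $E[f_jf_k]$, independent of $\xi$. As $E\sum_k\gamma_k^2=\tau<\infty$, the rule $S_\infty(e_k)=\gamma_k$ defines a centered Gaussian element of $\HK^*$. For $v\in\HK^*$ put $v(A)=\sum_k\xi_kv(e_k)$, a series that converges in mean square. The proof of \eqref{eq:key}, applied to $S_n-v$ and to $S_\infty-v$, gives
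\begin{align*}
E\big[e^{-t^2\|S_n-v\|^2/2}\big]&=E_A\Big[e^{-\ii tv(A)}\big(Ee^{\ii tA^\perp(Z_1)/\sqrt n}\big)^n\Big],\\
E\big[e^{-t^2\|S_\infty-v\|^2/2}\big]&=E_A\Big[e^{-\ii tv(A)}e^{-t^2\|A^\perp\|_2^2/2}\Big].
\end{align*}
The second line uses that $\sum_{k\le m}\xi_k\gamma_k$ is $N(0,\|A_m^\perp\|_2^2)$ given $\xi$. With $v=0$, it shows that $\|S_\infty\|^2$ and $\|A^\perp\|_2^2$ have the same law. By (T) and dominated convergence, the first line tends to the second for all $t$ and $v$.

Now take $v_1,\dots,v_q\in\HK^*$ and $s_1,\dots,s_q\ge0$ with sum $\bar s>0$. Completing the square,
\[
\sum_js_j\|x-v_j\|^2=\bar s\,\Big\|x-\bar s^{-1}\sum_js_jv_j\Big\|^2+c,
\]
where $c$ does not depend on $x$. Thus (L) yields
\[
(\|S_n-v_j\|^2)_{j\le q}\to_d(\|S_\infty-v_j\|^2)_{j\le q}.
\]
By separability, an open set $O\subset\HK^*$ is a countable union of open balls. Let $O_q$ be the union of the first $q$ balls. Membership in $O_q$ is an open condition on the squared distances to their centers, so
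\[
\liminf_n\Pr(S_n\in O)\ge\liminf_n\Pr(S_n\in O_q)\ge\Pr(S_\infty\in O_q).
\]
Letting $q\to\infty$ gives $\liminf_n\Pr(S_n\in O)\ge\Pr(S_\infty\in O)$ for every open $O$. This is equivalent to A3 by the portmanteau theorem \citep[Theorem~2.1]{Billingsley}. $\square$

\section{Proofs of the sufficient conditions}

\noindent\textsc{Proof of Lemma~\ref{lem:trace}:}
For the bound on $\tau$, sum the hypothesis over $\varphi=e_k$ and use $\sum_ke_k(x)^2=K(x,x)$. For the other bound, use $\varphi(x)^2\le K(x,x)$ for $\varphi\in\BK$. $\square$

\bigskip
\noindent\textsc{Proof of Lemma~\ref{lem:A2}:}
With $R_n(\varphi)=E_n[g_\varphi(\cdot,\hat\theta)-g_\varphi(\cdot,\theta_0)]-B(\varphi)d$, we have
\[
E_n[\hat\Pi^\perp\varphi-\Pi^\perp\varphi]
=R_n(\varphi)+B(\varphi)(\hat w-w+d)+(\hat B-B)(\varphi)\,\hat w .
\]
By B2, $\hat w=O_P(n^{-1/2})$, and the last two terms are $o_P(n^{-1/2})$ uniformly on $\BK$. We may work on the event that $\hat\theta$ lies in the ball of B2(i). Let $\varphi_n$ be the normalized Riesz representer of $R_n$, or zero if $R_n=0$, and put
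\[
\rho(s)=E_n[g_{\varphi_n}(\cdot,\theta_0+sd)]-sB(\varphi_n)d .
\]
There is $s_n\in[0,1]$ with $\rho(1)-\rho(0)\le\rho'(s_n)$. For a measurable choice, halve $[0,1]$ repeatedly, keep the half with the larger increment of $\rho$ (the left one in a tie), and take the limit point. Then
\[
\|R_n\|=\rho(1)-\rho(0)\le\|D_n(\cdot,\theta_0+s_nd)-B\|\,|d|=o_P(n^{-1/2}).\quad\square
\]

\section{A law of large numbers}

The next lemma is the classical argument of \citet[Lemma~4.3]{NM}, written in $\HK$. It applies to the Riesz representers of the sample means in B2(i), one coordinate at a time. It assumes continuity of the representer, whereas Lemma~S4.1 of EU assumes continuity of its Gram kernel.

\begin{lemma}\label{lem:lln}
Let $r(z,\theta)\in\HK$ be measurable in $z$ and continuous in $\theta$ on a neighborhood $\Theta_0$ of $\theta_0$, with $E\sup_{\theta\in\Theta_0}\|r(Z_1,\theta)\|_K^2<\infty$. If $\theta_n\to_p\theta_0$, then
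\[
\big\|E_n[r(\cdot,\theta_n)]-E[r(Z_1,\theta_0)]\big\|_K=o_P(1).
\]
\end{lemma}

\noindent\textsc{Proof of Lemma~\ref{lem:lln}:}
For small $\eta>0$, put $\omega_\eta(z)=\sup_{|\theta-\theta_0|\le\eta}\|r(z,\theta)-r(z,\theta_0)\|_K$. Add and subtract $E_n[r(\cdot,\theta_0)]$. By the inequalities of Markov and Chebyshev, the norm in the statement exceeds $2\epsilon$ with probability at most
\[
\Pr(|\theta_n-\theta_0|>\eta)+\frac{E[\omega_\eta(Z_1)]}{\epsilon}+\frac{E\|r(Z_1,\theta_0)\|_K^2}{n\epsilon^2}.
\]
Let $n\to\infty$ and then $\eta\downarrow0$, using dominated convergence for the middle term. $\square$

\section{Proofs for the two designs}

In each design we may assume that the asserted bound is finite. We show that $\Pi^\perp\varphi=g_\varphi-E[g_\varphi l']I^{-1}l$. This is a least-squares residual, so $\|\Pi^\perp\varphi\|_2\le\|g_\varphi\|_2$. It then suffices to bound $\|g_\varphi\|_2$ and apply Lemma~\ref{lem:trace}. The variance bounds are those of EU; for the hazard isometry see also \citet{EJ}.

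\bigskip
\noindent\textsc{Proof of Lemma~\ref{lem:ltrc}:}
Let $\varphi$ be measurable with $E[\varphi(Y_1)^2\delta_1]<\infty$. Condition on $(U,C)=(u,c)$ and on $X\ge u$. Then $\Lambda(X)-\Lambda(u)$ is standard exponential, and $X$ has law $\bar F_u\,d\Lambda$ on $[u,\infty)$, where $\bar F_u$ is its conditional survival function. Put $\psi=\varphi1_{[u,c]}$ and $J(x)=\int_u^x\psi\,d\Lambda$, so that $g_\varphi=\psi(X)-J(X)$. Since $J(x)^2=2\int_u^x\psi J\,d\Lambda$, Fubini's theorem gives, for bounded $\psi$,
\[
E[J(X)^2]=2\int_u^\infty\psi J\bar F_u\,d\Lambda=2E[\psi(X)J(X)].
\]
By Cauchy--Schwarz, $E[J(X)^2]\le4E[\psi(X)^2]$. Monotone convergence, applied to $\min(|\psi|,N)$, extends this bound to square-integrable $\psi$, and the display then extends by continuity. Expanding the square and removing the conditioning, we obtain
\[
\|g_\varphi\|_2^2=E[\varphi(Y_1)^2\delta_1].
\]
The likelihood score is $l=h(Y_1)\delta_1-\int_{U_1}^{Y_1}h\,d\Lambda=g_h$, componentwise. Polarization therefore gives $E[g_\varphi l']=E[\varphi(Y_1)h(Y_1)'\delta_1]$, as required. $\square$

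\bigskip
\noindent\textsc{Proof of Lemma~\ref{lem:dt}:}
Since $E[l(Z_1)\mid U_1,V_1]=0$, we have $E[\varphi(X_1)l(Z_1)']=E[g_\varphi l']$. Moreover,
\[
\|g_\varphi\|_2^2=E\big[\operatorname{Var}(\varphi(X_1)\mid U_1,V_1)\big]\le E[\varphi(X_1)^2].\quad\square
\]

\end{document}
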